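# The Computational Price of Pessimistic Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the guarantee of PASTA (Dong et al., 2023) survives in polynomial time. PASTA maximizes worst-case revenue over a likelihood-ratio confidence region for the linear multinomial logit model. Its regret is at most the worst-case estimation error at an optimal assortment.

Under the totally unimodular constraints for which the method was proposed, none of this guarantee survives in the worst case. Assume Gap-ETH. For every $\eta>0$ and every polynomial-time learner, there is an instance with attractions at most one on which, with probability at least $1-\eta$, PASTA's bound is at most $\eta$ and the learner's regret is at least $1-\eta$.

Under a cardinality constraint $K$, we determine the price sharply. Let $U\in[0,O(K)]$ be the largest true utility and let $m$ be a positive integer. At confidence $1-e^{-m}$, the optimal polynomial-time loss against PASTA's value, in log-odds of revenue, is $(1+o(1))\,m(U+\log K)/K$. The lower bound assumes $\mathrm{NP}\ne\mathrm{RP}$, and a concave program with determinantal rounding attains it. For unit revenues, PASTA's bound is attainable in expectation when $U\le K-2-\log K$, and not when $U=\rho K$ for any fixed $\rho>1$.

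## 1 Introduction

A seller who learns from past transactions usually has data on few of the assortments it could offer. Dong et al. (2023) proposed to handle this by pessimism. Their method, PASTA, keeps all multinomial logit (MNL) parameters that fit the data nearly as well as the maximum likelihood estimate. It then offers the assortment with the best worst-case revenue.

Their analysis rests on one inequality, which needs no coverage assumption: the regret is at most the amount by which a plausible parameter can undervalue an optimal assortment.

The inequality applies to an exact solution of a max-min problem. For a known MNL model, optimization under totally unimodular constraints is a linear program (Davis et al., 2013). Dong et al. therefore alternate this linear program with gradient steps on the parameter. They report good numerical results but do not prove that the iteration solves the max-min problem. Hardness of that problem would not settle the matter either, since a learner could earn the same revenue by another route.

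**Research Question:** *How close can an arbitrary polynomial-time learner come to the revenue that PASTA guarantees?*

**Major Contributions.** Our lower bounds apply to all randomized polynomial-time learners, pessimistic or not. They measure revenue under the true MNL model that generated the data.

First, under totally unimodular constraints the gap is as large as possible. PASTA's regret bound can be near zero while the learner's regret is near one (Theorem 5.2).

Second, under a cardinality constraint we prove a lower bound (Theorem 6.1) and give an algorithm that matches it, leading constant included (Theorem 7.3). The price is set by the ratio of $U+\log K$ to $K$. For unit revenues, the expected-regret guarantee has a sharp computational threshold at $U/K=1$ (Corollary 6.2).

**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 constructs the hard instances. Section 5 treats totally unimodular constraints and Section 6 the cardinality constraint. Section 7 gives the matching algorithm. The longer proofs are in the appendices.

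## 2 Related Work

**Offline Assortment Optimization.** Dong et al. (2025) extend PASTA to other choice models and prove a statistical lower bound. Han et al. (2025a) show that, without features, it suffices to cover each optimal item. Han et al. (2025b) and Zhang et al. (2026) obtain item-wise guarantees for the linear MNL model, and Lu et al. (2026) treat distribution shift.

Item-wise pessimism is tractable, but its guarantees need information about the individual optimal items. PASTA can also exploit information about their average, and our instances separate these two abilities. The lower bounds in the papers above are information-theoretic. We know of no earlier computational lower bound on regret for the offline linear MNL model.

**Robust Assortment Optimization.** Rusmevichientong and Topaloglu (2012) show that revenue-ordered assortments solve the unconstrained robust MNL problem. Wang et al. (2024) show that randomization can raise worst-case revenue, and they study the resulting optimization problems. Here randomization serves to approach the deterministic max-min value in polynomial time.

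**Techniques.** Lemma 4.1 is not new. It is the reduction of Feige (1998), in the form with several budgets used by Feige et al. (2004), applied also to the label cover instances of Manurangsi (2020). The recursion in Section 5 follows the recursive compositions of Halperin and Krauthgamer (2003) and Kasperski and Zieliński (2009); see also Chekuri and Pál (2005).

Relative-entropy certificates for sums of exponentials appear in Chandrasekaran and Shah (2016). Determinantal sampling with prescribed marginals appears in Loonis and Mary (2019). The product in the proof of Lemma 7.2 resembles the betting statistics for bounded means (Waudby-Smith and Ramdas, 2024).

## 3 Preliminary

Item $i\in[N]$ has a feature $x_i\in\mathbb R^d$ and a known revenue $r_i\in[0,1]$. Under parameter $\theta$, its *utility* is $x_i^\top\theta$ and its *attraction* is $v_i(\theta)=\exp(x_i^\top\theta)$. Write $v(s;\theta)=\sum_{i\in s}v_i(\theta)$.

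A customer offered $s$ buys $i\in s$ with probability $v_i(\theta)/(1+v(s;\theta))$, and buys nothing with the remaining probability. The expected revenue is
$$\mathcal V(s;\theta)=\frac{\sum_{i\in s}r_iv_i(\theta)}{1+v(s;\theta)}.$$

The feasible family $\mathbb S$ consists of the 0–1 solutions of a totally unimodular system. A special case is the cardinality constraint $|s|\le K$. The true parameter $\theta^*$ lies in a known Euclidean ball $\Theta$. For an optimal assortment $s^*$, the regret of $s$ is $\mathcal R(s)=\mathcal V(s^*;\theta^*)-\mathcal V(s;\theta^*)$. We write
$$U=\max_i x_i^\top\theta^*,\qquad \operatorname{logit}\lambda=\log\frac{\lambda}{1-\lambda},\qquad \sigma=\operatorname{logit}^{-1}.$$

The data are $n$ i.i.d. pairs of an assortment and a choice. Let $\widehat L_n$ be the average negative log-likelihood. Given a radius $\alpha_n>0$, define
$$\Omega_n=\Big\{\theta\in\Theta:\widehat L_n(\theta)\le\min_\Theta\widehat L_n+\alpha_n\Big\},\qquad \lambda_n=\max_{s\in\mathbb S}\min_{\theta\in\Omega_n}\mathcal V(s;\theta).\tag{1}$$
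PASTA outputs a maximizer in (1). Lemma 5.1 of Dong et al. (2023) and its proof show that, whenever $\theta^*\in\Omega_n$,
$$\mathcal R(\widehat s_{\rm PASTA})\le \mathcal V(s^*;\theta^*)-\lambda_n\le \mathcal B_n:=\max_{\theta\in\Omega_n}\{\mathcal V(s^*;\theta^*)-\mathcal V(s^*;\theta)\}.\tag{2}$$
This holds for each optimal $s^*$. If there are several, $\mathcal B_n$ denotes the smallest of these bounds.

A *learner* is a randomized algorithm that receives the features, revenues, constraints, $\Theta$, $\alpha_n$ and the data, and returns some $\widehat s\in\mathbb S$.

We use two complexity assumptions. One is $\mathrm{NP}\neq\mathrm{RP}$. The other is the following.

**Assumption 3.1** (Randomized Gap-ETH). There is $c>0$ such that no randomized algorithm with running time $O(2^{ct})$ distinguishes satisfiable 3-CNF formulas with $t$ clauses from those in which every assignment violates at least $ct$ clauses.

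## 4 Hard Offline Instances

We start from a covering problem.

**Definition 4.1.** A *set system of order* $k\ge2$ is a finite set $\mathcal J$ together with subsets $C_{g,a}$ for $g\in[k]$ and $a\in\Sigma$, where $|\Sigma|\ge2$. Each subset has size $|\mathcal J|/k$. The system is:

- *perfect* if some $C_{1,a_1},\dots,C_{k,a_k}$ partition $\mathcal J$;
- *$(M,\varepsilon)$-diffuse* if, for every $J\le Mk$, any $J$ of the sets leave at least a fraction $e^{-J/k}-\varepsilon$ of $\mathcal J$ uncovered.

**Lemma 4.1.** *Fix $M\ge1$ and $0<\varepsilon<1/e$. Consider the problem of distinguishing perfect systems from $(M,\varepsilon)$-diffuse ones.*

*(I) It is NP-hard, even when $|\Sigma|=O(1)$, $|\mathcal J|=O(k)$, and each element lies in at most $D=O(1)$ sets. The constants depend only on $M$ and $\varepsilon$.*

*(II) Under Assumption 3.1, it has no randomized algorithm with running time $f(k)\cdot(\text{input size})^{O(1)}$, for any function $f$.*

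Next we express covering in the MNL model. Take a finite set $\mathcal J$, a density $p\in(0,1/2]$, and numbers $\ell<0\le U$. Let $d=1+|\mathcal J|$.

An item of *type* $C\subseteq\mathcal J$ has feature $(1,\mathbf 1_C)$. One further item, the *anchor*, has feature $\bar x=(1,p\mathbf 1)$. For each $j\in\mathcal J$, put
$$\theta^j=(U-G,\;Ge_j),\qquad G=\frac{U-\ell}{1-p}.$$
The utilities under $\theta^j$ are as follows.

| Item | Utility |
|---|---|
| type containing $j$ (*hot*) | $U$ |
| anchor | $\ell$ |
| type not containing $j$ (*cold*) | $\ell-\frac{p}{1-p}(U-\ell)$ |

An assortment *covers* $j$ if it contains an item whose type contains $j$. A set of typed items is *balanced* if each $j$ lies in the types of exactly a fraction $p$ of them. Equivalently, their mean feature is $\bar x$.

In the offline data, every customer is offered the anchor alone. The law of the data therefore depends on neither $j$ nor $U$. Even so, the data certify the total attraction of every balanced set.

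**Lemma 4.2.** *Let $\theta^*=\theta^j\in\Theta$, $\zeta\in(0,1]$ and $\alpha_n\le(\zeta e^\ell/16)^2$. With probability at least $1-2e^{-n\alpha_n}$, we have $\theta^*\in\Omega_n$ and*
$$v(s;\theta)\ge|s|\,e^{\ell-\zeta}\qquad\text{for all }\theta\in\Omega_n\text{ and all balanced }s.$$

*Proof of Lemma 4.2.* Let $\pi_\theta=\sigma(\bar x^\top\theta)$ and $\pi=\sigma(\ell)\in[e^\ell/2,1/2]$. Let $\widehat\pi$ be the observed purchase frequency. Up to a term free of $\theta$, the loss $\widehat L_n(\theta)$ equals the Bernoulli divergence $\mathrm{kl}(\widehat\pi,\pi_\theta)$.

By Chernoff's bound, $\mathrm{kl}(\widehat\pi,\pi)\le\alpha_n$ with the stated probability. On that event $\theta^*\in\Omega_n$, and every $\theta\in\Omega_n$ has $\mathrm{kl}(\widehat\pi,\pi_\theta)\le2\alpha_n$. Pinsker's inequality gives
$$|\pi_\theta-\pi|\le2\sqrt{\alpha_n}\le\zeta\pi/4.$$
The derivative of logit is at most $4/\pi$ on $[3\pi/4,5\pi/4]$, so $\bar x^\top\theta\ge\ell-\zeta$. For balanced $s$, Jensen's inequality gives $v(s;\theta)\ge|s|\exp(\bar x^\top\theta)$. ∎

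In both constructions below, $e^\ell$ is rational and we set
$$n=\big\lceil d\,(16/(\zeta e^\ell))^2\big\rceil,\qquad \alpha_n=d/n.\tag{3}$$
This calibration is not essential. Any radius $A/n$ with polynomially bounded $A\ge d$ works once $n$ is enlarged. The lower bounds also hold if the learner is told the law of the data.

## 5 Theoretical Results

A single set system limits coverage only to about $1-1/e$. Path constraints let us compose the system with itself and push this fraction towards zero.

Fix a set system of order $k$ and positive integers $b$ and $H$. Define directed two-terminal networks recursively.

- $\mathcal N_0$ is a chain of $b$ arcs.
- $\mathcal N_t$ has $k$ stages in series. Stage $g$ consists of $|\Sigma|$ parallel copies of $\mathcal N_{t-1}$, and copy $a$ is marked with $C_{g,a}$.

The arcs of $\mathcal N_H$ are the items. Each arc lies in nested copies marked $C^1,\dots,C^H$, listed from the outside in. Its type is $C^1\times\dots\times C^H\subseteq\mathcal J^H$.

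Every source-sink path has $bk^H$ arcs. If the system is perfect, consider the path that always takes copy $a_g$ in stage $g$. It has $b$ arcs of each type in a partition of $\mathcal J^H$ into $k^H$ parts. Hence it is balanced with $p=k^{-H}$.

**Lemma 5.1.** *If the system is $(M,e^{-M}/2)$-diffuse, every source-sink path of $\mathcal N_H$ covers at most a fraction $1/M+(1-e^{-M}/2)^H$ of $\mathcal J^H$.*

*Proof of Lemma 5.1.* Fix a path and draw $(j_1,\dots,j_H)$ uniformly. Let $Z_t$ count the traversed copies of $\mathcal N_{H-t}$ whose marks $C^1,\dots,C^t$ contain $j_1,\dots,j_t$ respectively. Then $Z_0=1$, and the point is covered exactly when $Z_H\ge1$.

Each traversed copy contains $k$ traversed subcopies. The mark of each contains $j_{t+1}$ with probability $1/k$. Thus $(Z_t)$ is a nonnegative martingale, and $\mathbb P(\max_tZ_t>M)\le1/M$.

If $Z_t\le M$, at most $Mk$ marks can contribute to $Z_{t+1}$. By diffuseness, $Z_{t+1}=0$ with conditional probability at least $e^{-M}/2$. So the probability of surviving $H$ steps without exceeding $M$ is at most $(1-e^{-M}/2)^H$. ∎

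Lemmas 4.1, 4.2 and 5.1 together give the first main result.

**Theorem 5.2.** *Suppose Assumption 3.1 holds. For every $\eta\in(0,1)$ and every polynomial-time learner, there is an instance with totally unimodular constraints, features in $[0,1]^d$, true utilities in $[-2\log N,0]$ and $n=O(dN^2)$ on which, with probability at least $1-\eta$,*
$$\theta^*\in\Omega_n,\qquad \mathcal R(\widehat s_{\rm PASTA})\le\mathcal B_n\le\eta,\qquad \mathcal R(\widehat s)\ge1-\eta.$$

On this event $\lambda_n\ge1-2\eta$, while the learner earns at most $\eta$. Problem (1) therefore has no polynomial-time approximation within any constant factor. In particular, no choice of step sizes and no polynomial number of rounds makes the alternating algorithm of Dong et al. (2023) satisfy (2) on their constraint class.

The theorem concerns the guarantee (2). Dong et al. derive from (2) a weaker bound that assumes $s^*$ is itself logged often enough. In that case the search can be confined to logged assortments, and we claim no hardness. In our instances the data cover an average of features, and $s^*$ is not logged.

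## 6 Application: Cardinality Constraint

We now take $\mathbb S=\{s:|s|\le K\}$, the constraint used in most of the offline literature. With unit revenues, $\operatorname{logit}\mathcal V(s;\theta)=\log v(s;\theta)$, so log-odds is the natural scale for the loss.

**Theorem 6.1.** *Suppose $\mathrm{NP}\ne\mathrm{RP}$. Fix an integer $m\ge1$, a rational $T>0$, and reals $\rho>0$ and $0<\eta<e^{-m}$. For every polynomial-time learner there are unit-revenue problems with arbitrarily large capacity $K$, with $N,d=O(K)$ and $n=O(K^5)$, that have the following property. For each $U\in[0,\rho K]$, some $\theta^*\in\Theta$ with largest utility $U$ satisfies both statements below.*

*(I) With probability $1-o(1)$, we have $\theta^*\in\Omega_n$, and an optimal $s^*$ satisfies*
$$\operatorname{logit}\lambda_n\ge\min_{\theta\in\Omega_n}\operatorname{logit}\mathcal V(s^*;\theta)\ge\log T-O(1/K).$$

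*(II) With probability at least $e^{-m}-\eta$,*
$$\operatorname{logit}\mathcal V(\widehat s;\theta^*)\le\log T-\frac{m(U+\log K)}{K}+O(1/K).$$

*The implied constants depend only on $m,T,\rho,\eta$.*

The proof uses a balanced set that covers each $j$ exactly $m$ times. Its $m$ hot items lift its mean utility above the cold level by about $m(U+\log K)/K$. For some $j$, an efficient learner misses all hot items with probability about $e^{-m}$. The bound is informative even at $U=0$, the usual normalization in which no item is more attractive than leaving.

Taking $m=1$ gives a statement about expected regret.

**Corollary 6.2.** *Suppose $\mathrm{NP}\ne\mathrm{RP}$, and let $\rho>1$ and $1\le c<e^{\rho-1}$. There is $c'>0$ such that every polynomial-time learner has*
$$\mathbb E\,\mathcal R(\widehat s)\ge c\,\mathbb E\,\mathcal B_n+c'$$
*on a sequence of unit-revenue instances with $K\to\infty$, $U=\rho K$ and $\mathbb P(\theta^*\in\Omega_n)\to1$.*

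*Proof of Corollary 6.2.* By (I), $\mathbb E\,\mathcal B_n\le1/(1+T)+o(1)$. The optimal revenue is at least $\sigma(U)=1-o(1)$. So (II) gives
$$\mathbb E\,\mathcal R(\widehat s)\ge\frac{e^{-1}-\eta}{1+Te^{-\rho}}-o(1).$$
The ratio of the two leading terms tends to $e^{\rho-1}$ as $T\to\infty$ and $\eta\to0$. Fix $T$ and $\eta$ for which it exceeds $c$. ∎

The next section shows that neither the loss in Theorem 6.1 nor the condition $\rho>1$ can be improved.

## 7 Matching Algorithm

The algorithm handles the cardinality constraint with arbitrary revenues in $[0,1]$. It computes a fractional certificate and then rounds it.

### 7.1 Certificate Computation

For a level $\lambda\in(0,1)$, define
$$I_\lambda=\{i:r_i>\lambda\},\qquad a_i(\theta)=\frac{r_i-\lambda}{1-\lambda}\,v_i(\theta),\qquad W(s;\theta)=\sum_{i\in s}a_i(\theta).$$
The factor $(r_i-\lambda)/(1-\lambda)$ is at most one and is nonincreasing in $\lambda$. For nonempty $s\subseteq I_\lambda$,
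$$\operatorname{logit}\mathcal V(s;\theta)\ge\min\{\operatorname{logit}\lambda,\ \log W(s;\theta)\}.\tag{4}$$
To see this, write the right side as $\operatorname{logit}\lambda'$, so that $\lambda'\le\lambda$. Then $\sum_{i\in s}(r_i-\lambda')v_i\ge(1-\lambda')W\ge\lambda'$, which says $\mathcal V\ge\lambda'$.

Let $q$ be a probability vector on $I_\lambda$, and let $\gamma\in[0,1]^{I_\lambda}$ satisfy $\sum_i\gamma_i\le K$. Define
$$\Phi_\lambda(q,\gamma)=\min_{\theta\in\Omega_n}\sum_{i:q_i>0}q_i\log\frac{\gamma_i\,a_i(\theta)}{q_i}.$$
We call $(q,\gamma)$ a *certificate* for $\lambda$ if $\Phi_\lambda(q,\gamma)\ge\operatorname{logit}\lambda$.

**Lemma 7.1.** *The function $\Phi_\lambda$ is jointly concave. If $0<\lambda\le\lambda_n$, then $\max\Phi_\lambda\ge\operatorname{logit}\lambda_n$.*

*Proof of Lemma 7.1.* The function is a negative relative entropy plus a minimum of linear functions of $q$. Hence it is concave.

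Take a maximizer in (1), and let $s$ be its items with $r_i>\lambda_n$. Then $\sum_{i\in s}(r_i-\lambda_n)v_i(\theta)\ge\lambda_n$ on $\Omega_n$. So $\log W(s;\theta)\ge\operatorname{logit}\lambda_n$ on $\Omega_n$ at every level $\lambda\le\lambda_n$.

The Gibbs variational formula gives
$$\log W(s;\theta)=\max_q\sum_iq_i\log\frac{a_i(\theta)}{q_i},$$
where $q$ ranges over probability vectors on $s$. The objective is concave in $q$ and affine in $\theta$, and $\Omega_n$ is convex and compact. By the minimax theorem, one $q$ attains at least $\operatorname{logit}\lambda_n$ for all $\theta\in\Omega_n$. Take $\gamma=\mathbf 1_s$. ∎

Evaluating $\Phi_\lambda$ requires minimizing a linear function over the convex set $\Omega_n$. So the ellipsoid method maximizes $\Phi_\lambda$ to accuracy $\xi$ in time polynomial in the input size and $\log(1/\xi)$ (Grötschel et al., 1988). Restricting to $\gamma_i\ge\xi/N$ keeps the objective bounded and costs $O(\xi)$.

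By Lemma 7.1, this finds a certificate at every level $\lambda\le\lambda_n-O(\xi)$. After rescaling $\xi$, bisection yields a certificate for some $\widehat\lambda\ge\lambda_n-\xi$. If it finds none, then $\lambda_n\le\xi$, and any assortment is within $\xi$ of PASTA's value.

### 7.2 Assortment Computation

Let $(q,\gamma)$ be a certificate for $\widehat\lambda$, and let $I$ be the support of $q$.

> **Algorithm 1** (Determinantal rounding)
>
> 1. If $|I|\le K$, return $I$.
> 2. Find $\kappa\ge K$ with $\sum_{i\in I}\min\{1,\kappa q_i\}=K$. Reset $\gamma_i=\min\{1,\kappa q_i\}$.
> 3. Find $Q\in\mathbb R^{I\times K}$ with orthonormal columns whose $i$-th row has squared norm $\gamma_i$.
> 4. Return the $K$-set $s\subseteq I$ with probability $\det(Q_s)^2$, where $Q_s$ consists of the rows in $s$.

Step 3 is possible by the Schur–Horn theorem: every vector in $[0,1]^I$ with sum $K$ is the diagonal of a rank-$K$ orthogonal projection (Horn, 1954). Steps 3 and 4 take polynomially many arithmetic operations (Chan and Li, 1983; Hough et al., 2006). We analyze them in exact arithmetic.

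The sharp constants come from the following moment inequality.

**Lemma 7.2.** *Suppose $\theta^*\in\Omega_n$ and $|I|>K$. Put $\Lambda=1+U+\log\kappa$. Then $(q,\gamma)$ is still a certificate after Step 2. Moreover $\log W(\widehat s;\theta^*)\le\Lambda-1$ and*
$$\mathbb E\big[(\Lambda-\log W(\widehat s;\theta^*))^\kappa\big]\le(\Lambda-\operatorname{logit}\widehat\lambda)^\kappa.$$

**Theorem 7.3.** *Fix any dataset with $\theta^*\in\Omega_n$. The following hold over the randomness of Algorithm 1.*

*(I) For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{logit}\mathcal V(\widehat s;\theta^*)\ge\operatorname{logit}\widehat\lambda-\big(1+U+\log K-\operatorname{logit}\widehat\lambda\big)\big(\delta^{-1/K}-1\big).$$

*(II) If all revenues equal one and $U\le K-2-\log K$, then $\mathbb E\,\mathcal V(\widehat s;\theta^*)\ge\widehat\lambda$. Hence $\mathbb E\,\mathcal R(\widehat s)\le\mathcal B_n+\xi$.*

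*(III) For arbitrary revenues, $\mathbb E\,\mathcal R(\widehat s)\le2\max\{1,e^U\}\,(\mathcal B_n+\xi)$.*

Each part corresponds to one of our lower bounds.

- Let $\delta=e^{-m}$, let $U\in[0,\rho K]$, and let $\widehat\lambda$ be bounded away from zero. The loss in (I) is then at most $m(U+\log K)/K+O(1/K)$. Theorem 6.1 forces the same loss with probability arbitrarily close to $e^{-m}$.
- Part (II) and Corollary 6.2 place the threshold for attaining (2) in expectation at $U/K=1$.
- For attractions at most one, part (III) keeps (2) up to a factor of two. Theorem 5.2 shows that no constant factor is possible in that regime under general totally unimodular constraints.

## 8 Conclusion

A linear program solves the MNL assortment problem under every totally unimodular constraint, but the guarantee of its pessimistic version does not inherit this tractability. Under path constraints, an efficient learner can lose almost all the revenue that PASTA certifies. Under a cardinality constraint, the unavoidable log-odds loss is $m(U+\log K)/K$ to first order at confidence $1-e^{-m}$.

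Two questions remain open. Our constant is sharp only when $\log(1/\delta)$ is an integer, and we do not know it between these values. We also do not know whether Theorem 5.2, with attractions at most one, follows from $\mathrm{NP}\ne\mathrm{RP}$ alone.

## A Proof of Theoretical Results

### A.1 Proof of Lemma 4.1

**Label cover.** An *$h$-ary label cover* instance has $k$ variables with labels in $\Sigma$, and a list of constraints. A constraint is a tuple of variables $(g_1,\dots,g_h)$ with maps $\phi_1,\dots,\phi_h:\Sigma\to\Gamma$, where $\phi_t=\phi_{t'}$ whenever $g_t=g_{t'}$. Every variable fills the same total number of positions.

A labeling $(a_g)$ satisfies a constraint *strongly* if all the values $\phi_t(a_{g_t})$ agree, and *weakly* if two of them agree. The gap problem is to distinguish two cases:

- some labeling satisfies all constraints strongly;
- no labeling satisfies more than a fraction $\varepsilon'$ of them weakly.

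We use two known facts, valid for all fixed $h\ge2$ and $\varepsilon'>0$.

1. *The problem is NP-hard with constant alphabets and $O(k)$ constraints* (Feige, 1998). To get this form, start from a biregular projection game with constant degrees, constant alphabets and soundness $\varepsilon'/h^2$, as given by the PCP theorem and Raz (1998). Use all $h$-tuples of neighbors of each right vertex as constraints. Two fixed positions agree with probability at most the value of the game, because a right vertex can copy the projected label of a random neighbor.

2. *Under Assumption 3.1, the problem has no algorithm with running time $f(k)\cdot(\text{size})^{o(k)}$* (Manurangsi, 2020, Theorem 9 of the arXiv version). Here too we may take $|\Gamma|$ constant. Take a polynomial-size universal family of hash functions with $\lceil h^2/\varepsilon'\rceil$ values. Replace each constraint by one copy per hash function, composed with its maps. This preserves completeness and regularity, and at most doubles $\varepsilon'$.

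**The set system.** Let $\mathcal J$ consist of all pairs of a constraint and a function $\chi:\Gamma\to[h]$. Put such a pair in $C_{g,a}$ if, for some $t$, we have $g_t=g$ and $\chi(\phi_t(a))=t$.

Each position filled by $g$ contributes a fraction $1/h$ of that constraint's pairs, and these contributions are disjoint. Hence $|C_{g,a}|=|\mathcal J|/k$. Each element lies in at most $h|\Sigma|$ sets.

**Completeness.** A labeling that satisfies all constraints strongly covers every pair: take $t$ to be the value of $\chi$ at the common projection. Its $k$ sets each have size $|\mathcal J|/k$, so they partition $\mathcal J$.

**Soundness.** Choose $J\le Mk$ sets, and let $L(g)$ be the list of chosen labels of $g$. For a uniformly random constraint, $Z=\sum_t|L(g_t)|$ has mean $hJ/k$. So $\mathbb P(Z>R)\le hM/R$ for every $R\ge1$.

Label each variable by a random member of its list, or arbitrarily if the list is empty. Suppose a constraint has $Z\le R$ and two of the sets $\phi_t(L(g_t))$ intersect. Then it is weakly satisfied with probability at least $R^{-2}$. Such constraints therefore form a fraction at most $R^2\varepsilon'$.

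If the sets $\phi_t(L(g_t))$ are pairwise disjoint, at least a fraction $(1-1/h)^Z$ of the constraint's pairs is uncovered. By Jensen's inequality, the total uncovered fraction is at least
$$(1-1/h)^{hJ/k}-hM/R-R^2\varepsilon'.$$
Choose $h$ large, then $R$ large, then $\varepsilon'$ small. This makes the expression at least $e^{-J/k}-\varepsilon$ for all $J\le Mk$. ∎

### A.2 Proof of Theorem 5.2

Fix an integer $T\ge3/\eta$. Choose integers $M$ and then $H$ such that
$$1/M+(1-e^{-M}/2)^H+2^{-H}\le\eta/3.\tag{5}$$
These three constants depend only on $\eta$. Given a set system of order $k$, put
$$P=k^H,\qquad b=T^{2P},\qquad K=bP,\qquad r=\frac{T}{1+T}.$$

**The instance.** Apply the construction of Section 4 to the set $\mathcal J^H$, with $p=1/P$, $U=0$, $e^\ell=T/K$ and $\zeta=1$. Take $n$ and $\alpha_n$ from (3). The items are the arcs of an acyclic network with three parts.

- The *main part* is $\mathcal N_H$. Its arcs have revenue $r$.
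- In series after it come $|\mathcal J|^H$ parallel chains, one for each $j\in\mathcal J^H$. Chain $j$ has $T$ arcs, each of type $\{j\}$ and revenue $1$.
- The anchor is a single arc of revenue $r$ from the overall source to the overall sink.

The feasible assortments are the source-sink paths. They are the 0–1 solutions of the unit flow equations, whose matrix is totally unimodular.

Under $\theta^j$, the cold utility is $-G$, where
$$G=\frac{P}{P-1}\log(K/T)\le2\log K\le2\log N.$$
Let $\Theta$ have radius $\lceil3\log K\rceil$, so that it contains every $\theta^j$. The instance, including its data, can be generated in time $f(k)\cdot(\text{size})^{O(1)}$ without knowing $j$.

**PASTA on a perfect system.** Let $\theta^*=\theta^j$. Consider a path whose main part has attraction $y$ and whose final chain has attraction $w$. Then $w\le T$, and the revenue of the path is
$$\frac{ry+w}{1+y+w}\le r,$$
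with equality when $w=T$. The anchor earns less than $r$. So every path that ends in chain $j$ is optimal, with revenue $r$.

Let $s^*$ be the balanced path of $\mathcal N_H$ followed by chain $j$. The event of Lemma 4.2 fails with probability at most $2e^{-d}\le2^{-H}\le\eta/3$. On that event, $v(s^*;\theta)\ge Ke^{\ell-1}=T/e$ for all $\theta\in\Omega_n$. All revenues are at least $r$, so
$$\mathcal B_n\le r-r\,\frac{T/e}{1+T/e}\le\frac eT\le\eta.$$

**Paths that miss $j$.** Since $K\ge T^{2P}$,
$$Ke^{-G}=T\,(T/K)^{1/(P-1)}\le1/T.$$
A path through the main part that does not cover $j$ has $K+T\le2K$ arcs, all cold. It therefore earns at most $2/T$. The anchor earns at most $T/K\le2/T$. So every assortment that does not cover $j$ has regret at least $r-2/T\ge1-\eta$.

**The reduction.** Suppose the theorem fails for some learner. By the two preceding steps, on every perfect system and for every $j$, the learner covers $j$ under $\theta^j$ with probability greater than $2\eta/3$.

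The law of its output does not depend on $j$. So the expected covered fraction of $\mathcal J^H$ exceeds $2\eta/3$. Consequently the covered fraction exceeds $\eta/3$ with probability at least $\eta/3$.

On an $(M,e^{-M}/2)$-diffuse system, no feasible assortment covers more than a fraction $\eta/3$. This follows from Lemma 5.1 and (5), since the final chain adds at most a fraction $|\mathcal J|^{-H}\le2^{-H}$.

Now simulate the data and run the learner, independently $O(1/\eta)$ times. Accept if some output covers more than a fraction $\eta/3$. This distinguishes the two cases in time $f(k)\cdot(\text{size})^{O(1)}$, contradicting Lemma 4.1(II). ∎

### A.3 Proof of Theorem 6.1

Use Lemma 4.1(I) with $M=m+1$ and $\varepsilon=\eta/4$. Systems of bounded order can be decided by enumeration, so we take $k$ large.

**The instance.** Create $m$ items of each type $C_{g,a}$, and the anchor. All revenues equal one. Put
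$$K=mk+mD+1,\qquad p=1/k,\qquad e^\ell=T/K,\qquad \zeta=1/K.$$
Take $n$ and $\alpha_n$ from (3), and let $\Theta$ have radius $K^2$. For large $k$ we have $\ell<0$ and $N\ge K$. Also $\Theta$ contains $\theta^j$ for all $j$ and all $U\in[0,\rho K]$. The law of the learner's input depends on neither $j$ nor $U$.

**Some element is often missed.** We claim that there are perfect systems of arbitrarily large order on which the learner fails to cover some $j$ with probability at least $e^{-m}-\eta$.

Suppose not. Then on every large perfect system, the expected uncovered fraction is below $e^{-m}-\eta$. By Markov's inequality, the uncovered fraction is below $e^{-m}-\eta/2$ with probability at least $\eta/2$.

On a large diffuse system we have $K\le Mk$. So every feasible assortment leaves uncovered a fraction at least
$$e^{-K/k}-\eta/4\ge e^{-m}-\eta/2.$$
Running the learner on simulated data and measuring its coverage would then show $\mathrm{NP}=\mathrm{RP}$. This proves the claim.

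Fix such a system and such a $j$, and set $\theta^*=\theta^j$. Some set contains $j$, so the largest utility is $U$.

**Statement (I).** The $mk$ items whose types form the partition are a balanced set. Add the anchor and all hot items, of which there are at most $mD$. Then pad with cold items to size $K$, and call the result $s^*$.

All cold items have the same attraction, which is the lowest. So $s^*$ consists of $K$ most attractive items and is optimal. By Lemma 4.2, with probability at least $1-2e^{-d}$ we have $\theta^*\in\Omega_n$, and every $\theta\in\Omega_n$ satisfies
$$\operatorname{logit}\mathcal V(s^*;\theta)\ge\log(mk)+\ell-1/K=\log T-O(1/K).$$

**Statement (II).** Put $\Delta=m(U-\ell)/K$, which is $O(1)$. Since $K\ge m(k-1)$, the cold utility satisfies
$$\ell-\frac{U-\ell}{k-1}\le\ell-\Delta.$$
If $\widehat s$ does not cover $j$, then
$$v(\widehat s;\theta^*)\le e^\ell+Ke^{\ell-\Delta}=Te^{-\Delta}\big(1+e^\Delta/K\big).$$
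Take logarithms and use $\Delta=m(U+\log K)/K+O(1/K)$. ∎

### A.4 Proof of Lemma 7.2

All sums are over $I$, and $\gamma$ is the vector from Step 2. Put
$$u_i=(\kappa q_i-1)_+,\qquad w_i=\frac{q_i}{\gamma_i}=\frac{1+u_i}{\kappa}.$$
Then $\gamma_i+u_i=\kappa q_i$ and $\sum_iu_i=\kappa-K$. If $u_i>0$, then $\gamma_i=1$, so $i\in\widehat s$ almost surely by Lemma B.1. Hence $\sum_{i\in\widehat s}w_i=1$.

For any feasible $\gamma'$, the inequality $\log z\le z-1$ gives
$$\sum_iq_i\log\frac{\gamma_i'}{\gamma_i}\le\sum_iw_i(\gamma_i'-\gamma_i)=\frac1\kappa\sum_i(\gamma_i'-\gamma_i)+\frac1\kappa\sum_iu_i(\gamma_i'-1)\le0.$$
So Step 2 preserves the certificate.

Let $y_i=a_i(\theta^*)/w_i$, so that $y_i\le\kappa e^U=e^{\Lambda-1}$. Let $g_i=\Lambda-\log y_i\ge1$. Because $\theta^*\in\Omega_n$, the certificate gives
$$\sum_iq_ig_i\le\Lambda-\operatorname{logit}\widehat\lambda.\tag{6}$$
Also $W:=W(\widehat s;\theta^*)=\sum_{i\in\widehat s}w_iy_i$ is a convex combination of the $y_i$. In particular $\log W\le\Lambda-1$.

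The function $y\mapsto\log(\Lambda-\log y)$ is convex on $(0,e^{\Lambda-1}]$. Indeed, its derivative is $-1/\big(y(\Lambda-\log y)\big)$, and $y(\Lambda-\log y)$ is positive and nondecreasing there. Jensen's inequality gives
$$(\Lambda-\log W)^\kappa\le\prod_{i\in\widehat s}g_i^{\kappa w_i}=\prod_{i\in\widehat s}g_i\cdot\prod_{i\in I}g_i^{u_i}.$$
Take expectations using Lemma B.1, and then apply the weighted AM–GM inequality:
$$\mathbb E(\Lambda-\log W)^\kappa\le\Big(\frac1K\sum_i\gamma_ig_i\Big)^K\prod_ig_i^{u_i}\le\Big(\frac1\kappa\sum_i(\gamma_i+u_i)g_i\Big)^\kappa=\Big(\sum_iq_ig_i\Big)^\kappa.$$
Inequality (6) completes the proof. ∎

### A.5 Proof of Theorem 7.3

Write $\lambda=\widehat\lambda$ and suppress $\theta^*$. The certificate and Jensen's inequality give
$$\operatorname{logit}\lambda\le\log\sum_i\gamma_ia_i\le U+\log K.\tag{7}$$
Let $\lambda^*$ be the optimal revenue. By (2), $0\le\lambda^*-\lambda\le\mathcal B_n+\xi$.

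If $|I|\le K$, then
$$\log W(I)\ge\sum_iq_i\log(a_i/q_i)\ge\operatorname{logit}\lambda.$$
By (4), $\mathcal V(I)\ge\lambda$, and all three claims follow. From now on let $|I|>K$.

**Part (I).** For $x\ge K$, put $\beta_x=1+U+\log x-\operatorname{logit}\lambda$. By (7), $\beta_x\ge1$. For $z>0$, Lemma 7.2 and Markov's inequality give
$$\mathbb P\big(\log W(\widehat s)\le\operatorname{logit}\lambda-z\big)\le(1+z/\beta_\kappa)^{-\kappa}.$$
The function $x\mapsto x\log(1+z/\beta_x)$ is nondecreasing, since its derivative is
$$\log\Big(1+\frac z{\beta_x}\Big)-\frac{z}{\beta_x(\beta_x+z)}\ge\frac{z}{\beta_x+z}\Big(1-\frac1{\beta_x}\Big)\ge0.$$
So the probability is at most $(1+z/\beta_K)^{-K}$. Set $z=\beta_K(\delta^{-1/K}-1)$ and apply (4).

**Part (II).** With unit revenues, $\mathcal V(\widehat s)=\sigma(\log W(\widehat s))$. The hypothesis on $U$ and the monotonicity of $x-\log x$ on $[1,\infty)$ give $\Lambda\le\kappa-1$.

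Define the decreasing function $\psi(Y)=\sigma(\Lambda-Y^{1/\kappa})$ for $Y\ge1$. With $t=\Lambda-Y^{1/\kappa}$,
$$-\psi'(Y)=\frac{\sigma'(t)}{\kappa(\Lambda-t)^{\kappa-1}},\qquad\frac{d}{dt}\log(-\psi')=1-2\sigma(t)+\frac{\kappa-1}{\Lambda-t}.$$
The last expression is nonnegative for $t\le0$. For $t>0$ it is at least $-1+(\kappa-1)/\Lambda\ge0$. Since $t$ decreases in $Y$, the function $\psi$ is convex.

Let $Y=(\Lambda-\log W(\widehat s))^\kappa$. Jensen's inequality and Lemma 7.2 give
$$\mathbb E\,\mathcal V(\widehat s)=\mathbb E\,\psi(Y)\ge\psi(\mathbb EY)\ge\psi\big((\Lambda-\operatorname{logit}\lambda)^\kappa\big)=\lambda.$$

**Part (III).** Put $\mu=\sum_i\gamma_iv_i$ and $c_i=(r_i-\lambda^*)v_i$. For feasible $s$, define
$$F(s)=(1+v(s))\,\mathcal R(s)=\lambda^*-\sum_{i\in s}c_i\ge0.$$
The first inequality in (7) says $\sum_i\gamma_i(r_i-\lambda)v_i\ge\lambda$. Therefore
$$\mathbb E\,F(\widehat s)\le(\lambda^*-\lambda)(1+\mu).\tag{8}$$

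Let $s^\circ$ consist of $K$ items of $I$ with the largest $c_i$, and let $\tau=\min_{i\in s^\circ}c_i$. For every $K$-set $s\subseteq I$,
$$F(s)=F(s^\circ)+\sum_{i\in s^\circ}(c_i-\tau)\mathbf 1\{i\notin s\}+\sum_{i\in I\setminus s^\circ}(\tau-c_i)\mathbf 1\{i\in s\}.$$
All coefficients are nonnegative. Apply Lemma B.2 to each term, with $\bar v=\max\{1,e^U\}$, and then use (8):
$$\mathbb E\,\mathcal R(\widehat s)=\mathbb E\,\frac{F(\widehat s)}{1+v(\widehat s)}\le\frac{2\bar v}{1+\mu}\,\mathbb E\,F(\widehat s)\le2\bar v\,(\lambda^*-\lambda).\qquad∎$$

## B Technical Lemmas

Let $Q\in\mathbb R^{I\times K}$ have orthonormal columns and squared row norms $\gamma_i$. Let $S$ be the random $K$-set with $\mathbb P(S=s)=\det(Q_s)^2$.

**Lemma B.1.** *We have $\mathbb P(i\in S)=\gamma_i$. For every $g\in[0,\infty)^I$,*
$$\mathbb E\prod_{i\in S}g_i\le\Big(\frac1K\sum_i\gamma_ig_i\Big)^K.$$

*Proof of Lemma B.1.* By the Cauchy–Binet formula, the expectation equals $\det(Q^\top\operatorname{diag}(g)Q)$. This matrix is positive semidefinite with trace $\sum_i\gamma_ig_i$. AM–GM on its eigenvalues gives the bound. Taking $g=\mathbf 1-e_i$ in the determinant gives $\mathbb P(i\notin S)=1-\gamma_i$. ∎

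**Lemma B.2.** *Let $\bar v\ge1$, $v\in[0,\bar v]^I$ and $\mu=\sum_i\gamma_iv_i$. Let $E$ be the sure event, $\{i\in S\}$ or $\{i\notin S\}$, and suppose $\mathbb P(E)>0$. Then*
$$\mathbb E\Big[\frac1{1+v(S)}\,\Big|\,E\Big]\le\frac{2\bar v}{1+\mu}.$$

*Proof of Lemma B.2.* We first show that conditioning changes at most one column of $Q$. Multiplying $Q$ on the right by an orthogonal matrix does not change the law of $S$. So assume that row $i$ is $(\sqrt{\gamma_i},0,\dots,0)$, and let $z$ be the first column.

- Conditioning on $i\in S$ replaces $z$ by $e_i$.
- Conditioning on $i\notin S$ replaces $z$ by $(z-\sqrt{\gamma_i}\,e_i)/\sqrt{1-\gamma_i}$.

In both cases the columns stay orthonormal. The squared minors of sets in $E$ are divided by $\mathbb P(E)$, and the others vanish. Since only the unit vector $z$ was replaced,
$$\nu:=\mathbb E[v(S)/\bar v\mid E]\ge\mu/\bar v-1.$$

For $t,y\in[0,1]$ we have $t^y\le1-y(1-t)$. Lemma B.1 for the conditional law therefore gives
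$$\mathbb E\big[t^{v(S)/\bar v}\mid E\big]\le\Big(1-\frac{\nu(1-t)}K\Big)^K\le e^{-\nu(1-t)}.$$
Integrating over $t\in[0,1]$,
$$\mathbb E\Big[\frac1{1+v(S)}\,\Big|\,E\Big]\le\mathbb E\Big[\frac1{1+v(S)/\bar v}\,\Big|\,E\Big]\le\frac{1-e^{-\nu}}{\nu}\le\frac2{2+\nu}\le\frac{2\bar v}{1+\mu}.$$
The quotient $(1-e^{-\nu})/\nu$ is read as $1$ when $\nu=0$. The third inequality is equivalent to $\tanh(\nu/2)\le\nu/2$. ∎
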